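\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}_1}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
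\DeclareMathOperator{\dist}{dist}

\title{An Optimal Discretization Approach for Bilevel Optimization with a General Non-Convex Lower-Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth bilevel optimization (BLO) with a non-convex, constrained lower-level problem of dimension $m$. Jiang, Tsaknakis, Khanduri and Hong showed that the $\epsilon$-relaxed problem is approximately equivalent to a discretization with $O(\epsilon^{-2m})$ points, provided that the near-optimal lower-level sets are convex and an error bound holds. We modify their discretization so that $O(\epsilon^{-m/2})$ points give the same accuracy without convexity. With neither condition, $O((\epsilon\delta)^{-m/2})$ points preserve global solutions up to $\delta$ at most relaxation levels in $[\epsilon/2,\epsilon]$. This number is optimal, and exceptional levels cannot be avoided. We then give a deterministic algorithm that returns an $\epsilon$-feasible point near an $\eta$-approximate KKT point of the continuous value function problem. It takes $O(\epsilon^{-1}\eta^{-2})$ iterations and $O(\epsilon^{-m-1}\eta^{-m-2})$ first-order oracle calls, and it needs no constraint qualification. Finally, we prove that both counts are optimal among randomized algorithms, even when the KKT multiplier is unrestricted.
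\end{abstract}

\section{Introduction}
In bilevel optimization, a leader makes a decision and a follower responds by solving an optimization problem of its own. We consider the optimistic model
\begin{equation}\label{eq:blo}\tag{BLO}
\min_{\x\in\X,\,\y\in\Y} f(\x,\y)\quad\text{s.t.}\quad \y\in S(\x):=\arg\min_{\z\in\Y}g(\x,\z),
\end{equation}
where $\X\subset\R^n$ and $\Y\subset\R^m$ are compact convex sets. The upper-level (UL) objective $f$ and the lower-level (LL) objective $g$ are smooth, and neither has to be convex.

Implicit gradient methods \cite{GW} need a unique and regular LL solution. Value function methods instead work with
\[
V(\x):=\min_{\y\in\Y}g(\x,\y),\qquad G(\x,\y):=g(\x,\y)-V(\x),
\]
and with the relaxation at level $\epsilon\ge0$ \cite{LXY,SC},
\begin{equation}\label{eq:vf}\tag{BLO-VF}
f^*(\epsilon):=\min_{\x\in\X,\,\y\in\Y} f(\x,\y)\quad\text{s.t.}\quad G(\x,\y)\le\epsilon .
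\end{equation}
For non-convex $g$, even checking feasibility is a global optimization problem.

When $m$ is small, Jiang, Tsaknakis, Khanduri and Hong \cite{JTKH} proposed to sample $k$ points of $\Y$ and replace $\y$ by a probability vector on them. Their Theorem~3.1 relates the global solutions of the resulting problem to those of \eqref{eq:vf}, under two conditions on the LL problem. For some $\epsilon_0,C,\beta>0$ and all $\x\in\X$, they require
\begin{align}
&\{\y\in\Y:G(\x,\y)\le\epsilon\}\text{ is convex for all }\epsilon\le\epsilon_0,\label{eq:cvx}\tag{CVX}\\
&\dist(\y,S(\x))\le C\,G(\x,\y)^\beta\text{ whenever }G(\x,\y)\le\epsilon_0.\label{eq:eb}\tag{EB}
\end{align}
Their Theorem~4.1 shows that an algorithm, DIVIDE-BLO, approaches stationarity for a penalized form of the discretized problem. Its iteration bound grows linearly in $k$.

This leaves three questions. Are the two conditions needed? Can one compute approximate KKT points of \eqref{eq:vf} itself? How many evaluations of $f$ and $g$ does that take? We answer all three.

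\subsection{Motivating Applications}\label{sec:apps}
The applications in \cite{JTKH} are toll setting and ensemble learning. In either one, a non-convex follower can have two separate best responses, and then \eqref{eq:cvx} fails. For instance, with economies of scale, two routes may be equally cheap while splitting the traffic between them is expensive.

A minimal model is $\Y=[-1,1]$, $g=-y^2$ and $f=y^2$. The discretization of \cite{JTKH} constrains the average of $g$ over the samples and evaluates $f$ at the average sample. If $\pm1$ are samples, equal weights on them give a global solution, however fine the sampling is. The resulting response $y=0$ is the \emph{worst} one for the follower. So \eqref{eq:cvx} cannot be dropped without changing the reformulation.

\subsection{Related Work}
The closest work is \cite{JTKH}, whose results we quote from its May 2025 version. A revised version weakens \eqref{eq:cvx} to convexity of $S(\x)$. It keeps \eqref{eq:eb} and the sample size, and it still excludes the example above.

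Other finite-time results usually restrict the LL problem. Penalty methods assume convexity \cite{LM} or a Polyak--{\L}ojasiewicz (PL) type condition \cite{SC,KKWN}. Masiha et al.\ \cite{MSKH} use Gibbs sampling under a local PL condition, at a cost exponential in the dimension of the LL solution manifold. Sharp lower bounds are known for stochastic problems with a strongly convex lower level \cite{GWY}. A second line of work allows non-convex $g$ but asks only for LL stationarity. It includes the $\widetilde O(\eta^{-3})$ KKT bound of \cite{AIT}, which assumes a constraint qualification, and the second-order surrogate of \cite{ZYVBL}. For global LL optimality in general, there are smoothing schemes \cite{LXY,AT}, branch-and-bound methods \cite{MLB} and stable lifted formulations \cite{Roy}. These come with convergence results rather than oracle bounds. We know of no earlier matching bounds for KKT points of \eqref{eq:vf} in this generality.

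We use several known ideas. Projecting a net onto a convex body goes back to \cite{Dud,BI}. Still \cite{Still} showed that well-placed boundary points improve discretization rates in semi-infinite programming. Writing a point as an average of samples with small variance is the idea of dual quantization \cite{PW}. Our algorithm takes prox-linear steps \cite{DP}, and we pass from a small model decrease to a nearby stationary point as in \cite{DIL}. Our lower bounds use hidden bumps \cite{NY}, randomly oriented chains \cite{CDHS}, and the idea of hiding each link of a chain in one of many places \cite{CJJS}. The additional difficulty here is to exclude KKT points for all multipliers at once, including points inside the bumps.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item We obtain the samples by projection and add a variance term to the constraint. The discretization error drops from order $k^{-1/m}$ to $k^{-2/m}$, and averaging preserves feasibility for every smooth $g$ (Section~\ref{sec:disc}).
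\item We prove global equivalence without \eqref{eq:cvx} or \eqref{eq:eb}, with an optimal number of samples. If \eqref{eq:eb} holds, we reach the accuracy of \cite[Theorem~3.1]{JTKH} with the fourth root of its sample size (Theorem~\ref{thm:global} and Proposition~\ref{pro:sharp}).
\item We give an algorithm with a finite-time KKT guarantee for the continuous problem. Its iteration bound does not depend on $k$, $m$ or $n$ (Theorem~\ref{thm:alg}).
\item We prove matching lower bounds. When the feasibility and stationarity tolerances both equal $\epsilon$, the oracle complexity is $\Theta(\epsilon^{-2m-3})$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Table~\ref{tab} summarizes the comparison. Asymptotic notation treats $m$ and the problem constants as fixed unless they are displayed.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Jiang et al.\ \cite{JTKH} & This paper\\
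\midrule
Equivalence at every small level & \eqref{eq:cvx}, \eqref{eq:eb}; $k\sim\epsilon^{-2m}$ & \eqref{eq:eb}; $k\sim\epsilon^{-m/2}$\\
Equivalence with neither condition & none & most levels; $k\sim(\epsilon\delta)^{-m/2}$\\
Stationarity refers to & discretized problem & \eqref{eq:vf}\\
Iterations & $\epsilon^{-2m-6}$ & $\Theta(\epsilon^{-3})$\\
Oracle calls & $\epsilon^{-4m-6}$ & $\Theta(\epsilon^{-2m-3})$\\
\bottomrule
\end{tabular}
\caption{Comparison of guarantees. In the last two rows both tolerances equal $\epsilon$; the entries for \cite{JTKH} are derived at the end of Section~\ref{sec:alg}.}\label{tab}
\end{table}

\section{Bilevel Discretization Approach}\label{sec:disc}
Write $\W=\X\times\Y$ and $\w=(\x,\y)$. Our only standing condition on the problem is the basic assumption of \cite{JTKH}.

\begin{assumption}\label{ass:basic}
There are positive constants $D,L_f,L_g,\overline L_f,\overline L_g$ such that:
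\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\X$ and $\Y$ are nonempty, compact and convex, and $\|\y\|\le D$ on $\Y$.
\item $f$ and $g$ are continuously differentiable near $\W$.
\item On $\W$, $\|\nabla f\|\le L_f$ and $\|\nabla g\|\le L_g$, and these gradients are Lipschitz with constants $\overline L_f$ and $\overline L_g$.
\end{enumerate}
\end{assumption}
We abbreviate
\[
\ell_f=\max\{\overline L_f,L_f/D\},\qquad \ell_g=\max\{\overline L_g,L_g/D\},\qquad R_f=\max_\W f-\min_\W f .
\]

\subsection{Approximate Value Function and Its Properties}
An arbitrary covering of $\Y$ with radius $r$ can miss $V$ by order $r$, because $\nabla_\y g$ need not vanish at a boundary minimizer. We therefore cover a larger set and project.

\begin{assumption}\label{ass:cover}
The samples are $\y^{(i)}=\mathrm{Proj}_\Y(\q^{(i)})$ for $i\in[k]$, where every point of $\R^m$ with norm at most $2D$ is within distance $r$ of some $\q^{(i)}$.
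\end{assumption}
This can always be arranged. By comparing volumes, a maximal $r$-separated subset of that ball has $k\le(1+4D/r)^m$ points. Let $\Delta$ be the unit simplex in $\R^k$, and put $\bar\y(\p)=\sum_ip_i\y^{(i)}$.

\begin{lemma}\label{lem:split}
Under Assumptions~\ref{ass:basic} and~\ref{ass:cover}, for each $\y\in\Y$ there is $\p\in\Delta$ with
\[
\sum_{i=1}^kp_i\|\y^{(i)}-\y\|^2+2D\|\bar\y(\p)-\y\|\le r^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:disc}.\end{proof}

Set $\tau:=\ell_gr^2$ and fix $\lambda\in[0,\tau]$. We keep the approximate value functions of \cite{JTKH},
\[
\widehat V(\x)=\min_{i\in[k]}g(\x,\y^{(i)}),\qquad
\widetilde V_\lambda(\x)=\min_{\p\in\Delta}\Big\{\sum_{i=1}^kp_ig(\x,\y^{(i)})+\frac\lambda2\|\p\|^2\Big\}.
\]

\begin{proposition}\label{pro:value}
Under Assumptions~\ref{ass:basic} and~\ref{ass:cover}:
\begin{enumerate}[label=(\alph*),leftmargin=*]
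\item If $\nabla\phi$ is $\ell$-Lipschitz and $\|\nabla\phi\|\le\ell D$ on $\Y$, then $\min_i\phi(\y^{(i)})\le\min_\Y\phi+\ell r^2/2$.
\item On $\X$ we have $0\le\widehat V-V\le\tau/2$ and $0\le\widetilde V_\lambda-V\le\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:disc}.\end{proof}

\subsection{Discretized Bilevel Problem Reformulation}
The example in Section~\ref{sec:apps} arises because mixing distant samples costs nothing. We charge a mixture for its variance:
\[
\widetilde G(\x,\p):=\sum_{i=1}^kp_ig(\x,\y^{(i)})+\frac{\ell_g}2\sum_{i=1}^kp_i\|\y^{(i)}-\bar\y(\p)\|^2-\widetilde V_\lambda(\x).
\]
With $\widetilde f(\x,\p):=f(\x,\bar\y(\p))$, our discretized problem at level $\epsilon$ is
\begin{equation}\label{eq:var}\tag{BLO-VAR}
\min_{\x\in\X,\,\p\in\Delta}\widetilde f(\x,\p)\quad\text{s.t.}\quad\widetilde G(\x,\p)\le\epsilon,
\end{equation}
and its penalized form, for $\gamma>0$, is
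\begin{equation}\label{eq:pen}\tag{VAR-PEN}
\min_{\x\in\X,\,\p\in\Delta}\widetilde f(\x,\p)+\gamma\widetilde G(\x,\p).
\end{equation}
Deleting the variance term gives the two problems of \cite{JTKH}. On $\Delta$ this term is a quadratic polynomial in $\p$, so no smoothness is lost.

\section{Equivalence Between Different Problems}\label{sec:equiv}
We first compare \eqref{eq:vf} with \eqref{eq:var}, and then with \eqref{eq:pen}.

\subsection{Equivalence Between (BLO-VF) and (BLO-VAR)}
Passing between the two problems raises the constraint value by at most $\tau$.

\begin{lemma}\label{lem:transfer}
Under Assumptions~\ref{ass:basic} and~\ref{ass:cover}:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $G(\x,\bar\y(\p))\le\widetilde G(\x,\p)+\tau$ for all $(\x,\p)\in\X\times\Delta$.
\item For each $(\x,\y)\in\W$ there is $\p\in\Delta$ with $\|\bar\y(\p)-\y\|\le r^2/(2D)$ and $\widetilde G(\x,\p)\le G(\x,\y)+\tau$.
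\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:equiv}.\end{proof}

By comparison, \cite[Lemma~3.1]{JTKH} needs \eqref{eq:cvx}, and it turns a discretized level $\epsilon_1$ into a continuous level of order $\sqrt{\epsilon_1}$.

\begin{definition}
A $\delta$-global solution of a problem is a feasible point whose objective value exceeds the minimum by at most $\delta$.
\end{definition}

\begin{theorem}\label{thm:global}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:cover} hold. For $\epsilon\ge2\tau$ let
\[
\omega(\epsilon)=f^*(\epsilon-2\tau)-f^*(\epsilon+2\tau),\qquad\delta(\epsilon)=\omega(\epsilon)+\frac{L_fr^2}{2D}.
\]
\begin{enumerate}[leftmargin=*]
\item If $(\x,\p)$ is a global solution of \eqref{eq:var} at level $\epsilon-\tau$, then $(\x,\bar\y(\p))$ is a $\delta(\epsilon)$-global solution of \eqref{eq:vf} at level $\epsilon$.
\item If $(\x,\y)$ is a global solution of \eqref{eq:vf} at level $\epsilon$, then there is $\p$ with $\|\bar\y(\p)-\y\|\le r^2/(2D)$ such that $(\x,\p)$ is a $\delta(\epsilon)$-global solution of \eqref{eq:var} at level $\epsilon+\tau$.
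\item For every $\delta>0$, the set $\{\epsilon\ge2\tau:\omega(\epsilon)>\delta\}$ has Lebesgue measure at most $8L_fD\tau/\delta$.
\item If \eqref{eq:eb} holds and $\epsilon+2\tau\le\epsilon_0$, then $\omega(\epsilon)\le L_fC(\epsilon+2\tau)^\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:equiv}.\end{proof}

Under \eqref{eq:eb}, choose $\tau=\epsilon/2$. Then $k=O(\epsilon^{-m/2})$ and $\delta(\epsilon)=O(\epsilon^\beta+\epsilon)$ in both directions. For this level and accuracy, the first part of \cite[Theorem~3.1]{JTKH} needs $\epsilon_1\sim\epsilon^2$, and hence $k\sim\epsilon^{-2m}$. Its second part gives the weaker accuracy $O(\epsilon^{\beta/2}+\epsilon)$ with $k\sim\epsilon^{-m}$.

Without \eqref{eq:eb}, let $\vartheta,\epsilon,\delta\in(0,1)$ and take $\tau$ to be a small constant multiple of $\vartheta\epsilon\delta$. By part~3, $k=O((\vartheta\epsilon\delta)^{-m/2})$ samples give accuracy $\delta$ at all but a fraction $\vartheta$ of the levels in $[\epsilon/2,\epsilon]$.

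The next result shows that neither this sample size nor the presence of exceptional levels can be improved. Call an instance \emph{normalized} if Assumption~\ref{ass:basic} holds with all five constants equal to $1$, and $R_f\le1$. Let
\[
\Y_0=\{(y_1,\y')\in\R\times\R^{m-1}:|y_1|\le\tfrac12,\ \|\y'\|\le\tfrac12\}.
\]

\begin{proposition}\label{pro:sharp}
Let $0<\epsilon\le2^{-11}$ and $0<\delta\le1/8$, and let $\widetilde\Y\subset\Y_0$ be finite. In each case below, there are two normalized instances on $\X\times\Y_0$ whose values and gradients agree on $\X\times\widetilde\Y$ and whose problems \eqref{eq:vf} have the stated property.
\begin{enumerate}[leftmargin=*]
\item If $|\widetilde\Y|<(2^{16}\epsilon\delta)^{-m/2}$, they share no $\delta$-global solution at any level in $[\epsilon/2,\epsilon]$.
\item Whatever $|\widetilde\Y|$ is, they share no $\frac14$-global solution at level $\epsilon$.
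\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:equiv}.\end{proof}

\subsection{Relation Between (BLO-VF) and (VAR-PEN)}
The penalized problem selects a good level by itself. This follows from Lemma~\ref{lem:transfer} and the usual penalty argument \cite{SC,LM}.

\begin{proposition}\label{pro:pen}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:cover} hold, and let $\delta=2\gamma\tau+L_fr^2/(2D)$. If $(\x,\p)$ is a global solution of \eqref{eq:pen}, then $(\x,\bar\y(\p))$ is a $\delta$-global solution of \eqref{eq:vf} at some level $\epsilon'\le(2L_fD+\delta)/\gamma$. In particular, its objective value exceeds the optimal value of \eqref{eq:blo} by at most $\delta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:equiv}.\end{proof}

\section{Algorithm and Convergence Results}\label{sec:alg}
When $n$ is large, we aim for KKT points rather than global solutions. Let $\mathcal N_\W$ be the normal cone of $\W$, and put $\partial V(\x)=\mathrm{conv}\{\nabla_\x g(\x,\z):\z\in S(\x)\}$.

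\begin{definition}\label{def:kkt}
A point $\w=(\x,\y)\in\W$ is an $(\epsilon,\eta)$-KKT point if $G(\w)\le\epsilon$ and, for some $\mu\ge0$ and $\bv\in\partial V(\x)$,
\[
\dist\Big(\mathbf 0,\ \nabla f(\w)+\mu\big(\nabla g(\w)-(\bv,\mathbf 0)\big)+\mathcal N_\W(\w)\Big)\le\eta .
\]
\end{definition}
This is the KKT system of \eqref{eq:vf} at the level $G(\w)\le\epsilon$, where complementarity is exact. As in \cite{JTKH}, the level is bounded rather than prescribed. The definition involves the exact global LL minimizers and does not refer to any samples. Since $V$ is non-smooth, we follow \cite{DP,DIL} and seek a point close to such a point.

An \emph{oracle call} returns $f,g,\nabla f,\nabla g$ at one point of $\W$. Given $\epsilon>0$ and $0<\eta\le L_f$, set
\begin{equation}\label{eq:par}
\gamma=\frac{3L_fD}{\epsilon},\qquad H=f+\gamma g,\qquad L=\ell_f+2\gamma\ell_g,\qquad r=\frac{\eta}{8L}.
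\end{equation}
Algorithm~\ref{alg} works on \eqref{eq:pen} with $\lambda=0$, and it differs from DIVIDE-BLO in two ways. It moves $\p$ to the best vertex of $\Delta$, where the variance is zero. It also keeps the minimum over the samples inside the model instead of smoothing it. The stepsize is then $1/L$, whatever $k$ is. Step~2 is a strongly convex problem that needs no oracle calls, and it is a quadratic program if $\X$ is a polytope.

\begin{algorithm}[ht]
\caption{Prox-linear discretized value function method}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 0: Initialization.} Choose the parameters \eqref{eq:par}, samples satisfying Assumption~\ref{ass:cover}, and any $\x_0\in\X$. Set $t=0$.
\STATE \textbf{Step 1: Select a response.} Call the oracle at $(\x_t,\y^{(i)})$ for all $i\in[k]$. Let $\y_t$ be a sample minimizing $H(\x_t,\cdot)$, and put $\w_t=(\x_t,\y_t)$.
\STATE \textbf{Step 2: Update the UL variable.} Define
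\begin{align*}
\Lambda_t(\x)&=\min_{i\in[k]}\big\{g(\x_t,\y^{(i)})+\ip{\nabla_\x g(\x_t,\y^{(i)})}{\x-\x_t}\big\},\\
Q_t(\x)&=H(\w_t)+\ip{\nabla_\x H(\w_t)}{\x-\x_t}-\gamma\Lambda_t(\x)+\tfrac L2\|\x-\x_t\|^2 .
\end{align*}
Find $\x_{t+1}\in\X$ with $Q_t(\x_{t+1})\le\min_\X Q_t+Lr^2$.
\STATE \textbf{Step 3: Termination check.} If $Q_t(\x_t)-Q_t(\x_{t+1})\le Lr^2$, return $\w_t$. Otherwise increase $t$ by one and go to Step~1.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{ass:basic}, Algorithm~\ref{alg} stops within $1+64LR_f/\eta^2$ iterations. Each iteration makes $k$ oracle calls, and one can take $k\le(1+32LD/\eta)^m$. The output $\w_t$ has the following properties.
\begin{enumerate}[leftmargin=*]
\item It is feasible: $G(\w_t)\le\epsilon$.
\item $f(\w_t)\le f(\x_t,\y)+\eta r/16$ for every $\y\in\Y$ with $g(\x_t,\y)\le g(\w_t)$, and in particular for every $\y\in S(\x_t)$.
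\item There is an $(\epsilon,\eta)$-KKT point $\widehat\w$, with multiplier $\gamma$, such that
\[
\|\widehat\w-\w_t\|\le r\le\frac{\epsilon\eta}{48L_fD\ell_g}.
\]
\end{enumerate}
For fixed $\epsilon$, every cluster point of the outputs as $\eta\to0$ is an $(\epsilon,0)$-KKT point.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

For normalized instances and $\epsilon,\eta\le1$, we have $L\le7/\epsilon$. The algorithm then uses at most
\begin{equation}\label{eq:upper}
\frac{449}{\epsilon\eta^2}\ \text{ iterations}\qquad\text{and}\qquad\frac{449}{\epsilon\eta^2}\Big(\frac{225}{\epsilon\eta}\Big)^m\ \text{ oracle calls}.
\end{equation}

To compare, \cite[Theorem~4.1]{JTKH} has an iteration bound of order $\gamma k/(\lambda\eta^2)$, if the initial gap is treated as a constant. For Lemmas~3.1 and~3.2 of that paper to certify $G\le\epsilon$, one needs $k\sim\epsilon^{-2m}$, $\gamma\sim\epsilon^{-2}$ and $\lambda\sim\epsilon^2$. This gives $\epsilon^{-2m-4}\eta^{-2}$ iterations and $\epsilon^{-4m-4}\eta^{-2}$ oracle calls. The targets also differ, since there $\eta$ measures stationarity of the discretized penalty problem only.

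\section{Matching Lower Bounds}\label{sec:lower}
Algorithm~\ref{alg} searches all of $\Y$ in every iteration. One might hope to search only occasionally, to sample adaptively, or to gain from a different multiplier. None of these improves the worst case.

A randomized algorithm knows $\X$ and $\Y$. It chooses its queries and its output in $\W$ as functions of a random seed and the earlier answers. We also consider a stronger query, a \emph{sweep} at $\x$, which returns the oracle answers at $(\x,\y)$ for all $\y\in\Y$. One sweep suffices for an iteration of Algorithm~\ref{alg}.

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $0<\epsilon\le2^{-22}$ and $0<\eta\le1/4$. There is a distribution on normalized instances with common sets $\X\subset\R^n$ and $\Y=\Y_0$, where $n=O\big(m\epsilon^{-1}\eta^{-2}\log\frac1{\epsilon\eta}\big)$, with the following property. Suppose a randomized algorithm makes either at most
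\[
K_1=\frac{2^{-33}}{\epsilon\eta^2}\Big(\frac{2^{-23}}{\epsilon\eta}\Big)^m\ \text{ oracle calls,}\qquad\text{or at most}\qquad K_2=\frac{2^{-28}}{\epsilon\eta^2}\ \text{ sweeps}.
\]
Then, with probability at least $5/8$, its output is farther than $\sqrt\epsilon$ from every $(\epsilon,\eta)$-KKT point. In all these instances $f$ is linear, $V$ is continuously differentiable, and \eqref{eq:cvx} holds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Thus, among bounds that do not depend on $n$, both counts in \eqref{eq:upper} are optimal in $\epsilon$ and $\eta$, with no logarithmic gap. This holds for any required distance to a KKT point between $\epsilon\eta/48$ and $\sqrt\epsilon$.

The idea of the proof is as follows. The leader wants $y_1$ to be large, and the follower pays a cost of order $\epsilon$ once $y_1$ passes a threshold. Outside a few small wells, this forces the multiplier to be at least of order $1/\epsilon$. The leader can raise the threshold by moving in about $\epsilon^{-1}\eta^{-2}$ hidden directions. Each direction is revealed by a well of radius about $\epsilon\eta$ at a random place in $\Y$, and only one well is open at a time. An open well lowers $V$, and the multiplier magnifies this effect enough to rule out stationarity. Each well also moves with $\x$, which rules out KKT points inside it.

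\section{Conclusion}
Projected samples and a variance term extend the discretization approach to all smooth non-convex LL problems. The resulting sample size for global equivalence is optimal, as are the iteration and oracle counts for approaching KKT points. Our lower bounds concern the full class of Assumption~\ref{ass:basic}. They do not determine the complexity under \eqref{eq:eb} with fixed constants, under higher-order smoothness, or for small $n$. We have also not treated KKT points with complementarity at a prescribed level.

\appendix
\section{Proofs}
We use two classical results. By the minimax theorem, minimum and maximum may be exchanged for a function that is affine in each of two variables ranging over nonempty compact convex sets. By Danskin's theorem \cite{Dan}, under Assumption~\ref{ass:basic} the directional derivative of $V$ is $V'(\x;\bd)=\min_{\bv\in\partial V(\x)}\ip{\bv}{\bd}$.

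\subsection{Proofs of Section \ref{sec:disc}}\label{app:disc}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:split}}]
Fix $\bv$ with $\|\bv\|\le D$. Choose $i$ with $\|\q^{(i)}-(\y-\bv)\|\le r$, and let $\bd=\y^{(i)}-\y$. The projection inequality gives $\ip{\q^{(i)}-\y^{(i)}}{\bd}\ge0$. Hence
\[
\ip{\bv}{\bd}\le\ip{\bv+\q^{(i)}-\y^{(i)}}{\bd}=\ip{\q^{(i)}-(\y-\bv)}{\bd}-\|\bd\|^2\le r\|\bd\|-\|\bd\|^2,
\]
and so $\|\bd\|^2+2\ip{\bv}{\bd}\le2r\|\bd\|-\|\bd\|^2\le r^2$. This shows that
\[
\max_{\|\bv\|\le D}\ \min_{\p\in\Delta}\ \sum_ip_i\big(\|\y^{(i)}-\y\|^2+2\ip{\bv}{\y^{(i)}-\y}\big)\le r^2 .
\]
Exchanging the maximum and the minimum, and then maximizing over $\bv$, proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:value}}]
For $\y\in\Y$ and the vector $\p$ of Lemma~\ref{lem:split}, smoothness gives
\begin{equation}\label{eq:avg}
\sum_ip_i\phi(\y^{(i)})\le\phi(\y)+\ell D\|\bar\y(\p)-\y\|+\frac\ell2\sum_ip_i\|\y^{(i)}-\y\|^2\le\phi(\y)+\frac{\ell r^2}2 .
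\end{equation}
Taking $\y$ to be a minimizer proves (a). Part (b) follows from (a) with $\phi=g(\x,\cdot)$ and from $V\le\widehat V\le\widetilde V_\lambda\le\widehat V+\lambda/2$.
\end{proof}

\subsection{Proofs of Section \ref{sec:equiv}}\label{app:equiv}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:transfer}}]
(a) Write $\bar\y=\bar\y(\p)$. Average the inequalities
\[
g(\x,\y^{(i)})+\frac{\ell_g}2\|\y^{(i)}-\bar\y\|^2\ge g(\x,\bar\y)+\ip{\nabla_\y g(\x,\bar\y)}{\y^{(i)}-\bar\y}
\]
with weights $p_i$. The linear terms cancel, so $\widetilde G(\x,\p)\ge g(\x,\bar\y)-\widetilde V_\lambda(\x)\ge G(\x,\bar\y)-\tau$.

(b) Take $\p$ from Lemma~\ref{lem:split}, so that $\|\bar\y(\p)-\y\|\le r^2/(2D)$. By \eqref{eq:avg}, $\sum_ip_ig(\x,\y^{(i)})\le g(\x,\y)+\tau/2$. The variance is at most $\sum_ip_i\|\y^{(i)}-\y\|^2\le r^2$, so it contributes at most $\tau/2$. Finally, $\widetilde V_\lambda\ge V$.
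\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:global}}]
The minimum defining $f^*(s)$ is attained for all $s\ge0$, since $G$ is continuous and $S(\x)$ is nonempty. The function $f^*$ is nonincreasing.

\textbf{Part 1.} Lemma~\ref{lem:transfer}(a) gives $G(\x,\bar\y(\p))\le\epsilon$. Apply Lemma~\ref{lem:transfer}(b) to a solution of \eqref{eq:vf} at level $\epsilon-2\tau$. The result is feasible for \eqref{eq:var} at level $\epsilon-\tau$. Therefore
\[
f(\x,\bar\y(\p))\le f^*(\epsilon-2\tau)+\frac{L_fr^2}{2D}\le f^*(\epsilon)+\delta(\epsilon).
\]

\textbf{Part 2.} Lemma~\ref{lem:transfer}(b) gives $\p$ with the stated distance bound, with $\widetilde G(\x,\p)\le\epsilon+\tau$, and with $\widetilde f(\x,\p)\le f^*(\epsilon)+L_fr^2/(2D)$. By Lemma~\ref{lem:transfer}(a), every point feasible at level $\epsilon+\tau$ has objective value at least $f^*(\epsilon+2\tau)$. The difference is at most $\delta(\epsilon)$.

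\textbf{Part 3.} Replacing the $\y$-component of a solution by a point of $S(\x)$ shows that $f^*(0)-f^*(s)\le2L_fD$ for all $s\ge0$. Hence, for every $A\ge2\tau$,
\[
\int_{2\tau}^A\omega(s)\,ds=\int_0^{4\tau}f^*(s)\,ds-\int_{A-2\tau}^{A+2\tau}f^*(s)\,ds\le8L_fD\tau .
\]
Since $\omega\ge0$, Markov's inequality gives the claim.

\textbf{Part 4.} Make the same replacement with the nearest point of $S(\x)$. By \eqref{eq:eb}, $f^*(0)-f^*(s)\le L_fCs^\beta$ for $s\le\epsilon_0$. Take $s=\epsilon+2\tau$ and use $f^*(\epsilon-2\tau)\le f^*(0)$.
\end{proof}

The next proof and Appendix~\ref{app:lower} share some notation. Let $\psi(s)=\max\{s,0\}^2$, let $\be$ be the first unit vector of $\R^m$, and let $\mathbb B$ be the closed ball with center $-\be/4$ and radius $1/8$. By comparing volumes, a maximal $s$-separated subset of $\mathbb B$ has at least $(8s)^{-m}$ points. Every point at distance less than $1/8$ from $\mathbb B$ lies in $\Y_0$ and has $y_1<0$.

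\begin{proof}[\textbf{Proof of Proposition \ref{pro:sharp}}]
Both instances have $f=-y_1$. Their LL objectives are $g_0$ and
\[
g_1=g_0-\frac{h^2}{16}\,\psi\Big(1-\frac{\|\y-\bc\|^2}{h^2}\Big),
\]
where $\bc\in\mathbb B$, $0<h\le1/8$, and the open ball of radius $h$ about $\bc$ misses $\widetilde\Y$. The subtracted term and its gradient vanish outside this ball. That gradient is $\frac12$-Lipschitz and bounded by $h/4$. In both cases below, $g_0\ge0$ vanishes for $y_1\le0$, and its gradient is $64\epsilon$-Lipschitz and bounded by $32\epsilon$. So both instances are normalized. At points with $y_1\ge0$, their gap functions $G$ equal $g_0$ and $g_0+h^2/16$, respectively.

1. Take $g_0=32\epsilon\psi(y_1)$ and $h=16\sqrt{\epsilon\delta}$. There are at least $(16h)^{-m}>|\widetilde\Y|$ disjoint open balls of radius $h$ centered in $\mathbb B$, so $\bc$ exists. At a level $\epsilon'\in[\epsilon/2,\epsilon]$, the optimal $y_1$ for the first instance is $s=\sqrt{\epsilon'/(32\epsilon)}\in[1/8,3/16]$. A $\delta$-global solution has $y_1\ge s-\delta\ge0$, and hence $g_0\ge\epsilon'-64\epsilon s\delta\ge\epsilon'-12\epsilon\delta$. Its gap in the second instance is at least $\epsilon'+4\epsilon\delta$, so it is infeasible there.

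2. Take $g_0=32\epsilon[\psi(y_1)-2\psi(y_1-\frac18)+\psi(y_1-\frac14)]$. This function is nondecreasing in $y_1$ and equals $\epsilon$ for $y_1\ge1/4$. Take any $\bc\in\mathbb B\setminus\widetilde\Y$ and a small enough $h$. Every point is feasible for the first instance, so its $\frac14$-global solutions have $y_1\ge1/4$. Their gap in the second instance exceeds $\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:pen}}]
Let $\w=(\x,\bar\y(\p))$ and $\epsilon'=G(\w)$. The two parts of Lemma~\ref{lem:transfer} give
\[
f(\w)+\gamma\epsilon'\le f(\w')+\gamma G(\w')+\delta\qquad\text{for all }\w'\in\W .
\]
Taking $\w'\in\{\x\}\times S(\x)$ bounds $\epsilon'$. Taking $\w'$ optimal at level $\epsilon'$ gives $f(\w)\le f^*(\epsilon')+\delta\le f^*(0)+\delta$.
\end{proof}

\subsection{Proofs of Section \ref{sec:alg}}\label{app:alg}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:alg}}]
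Let $\ell_H=\ell_f+\gamma\ell_g$, so that $L=\ell_H+\gamma\ell_g$. The gradient of $H$ is $\ell_H$-Lipschitz and bounded by $\ell_HD$. The bound on $r$ in part~3 follows from $L\ge2\gamma\ell_g$. Since $\eta\le L_f$, it gives $r\le\epsilon/(48D\ell_g)$. Also $r\le L_f/(8\ell_f)\le D/8$. Multiplying these two bounds yields $\tau\le\epsilon/384$.

\textbf{Number of iterations.} Define $\Phi(\x)=\min_iH(\x,\y^{(i)})-\gamma\widehat V(\x)$. We have $\Phi\ge\min_\W f$, because $g(\x,\y^{(i)})\ge\widehat V(\x)$ for each $i$. We have $\Phi\le\max_\W f$, by taking an index that attains $\widehat V(\x)$. Smoothness of $g$ gives
\begin{equation}\label{eq:lin}
|\widehat V(\x)-\Lambda_t(\x)|\le\frac{\ell_g}2\|\x-\x_t\|^2 .
\end{equation}
Hence $\Phi(\x)\le H(\x,\y_t)-\gamma\widehat V(\x)\le Q_t(\x)$, with equality at $\x_t$. An iteration that does not stop therefore lowers $\Phi$ by more than $Lr^2=\eta^2/(64L)$. This proves the iteration bound. The bound on $k$ is $(1+4D/r)^m$. From now on, $t$ is the last iteration.

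\textbf{Parts 1 and 2.} Comparing $\y_t$ with a sample that attains $\widehat V(\x_t)$ gives $\gamma(g(\w_t)-\widehat V(\x_t))\le2L_fD$. By Proposition~\ref{pro:value}(b),
\begin{equation}\label{eq:feas}
G(\w_t)\le\frac{2\epsilon}3+\frac\tau2\le\frac{3\epsilon}4 .
\end{equation}
Proposition~\ref{pro:value}(a) gives
\begin{equation}\label{eq:ymin}
H(\x_t,\y)\ge H(\w_t)-\frac{\ell_H}2r^2\qquad\text{for all }\y\in\Y .
\end{equation}
Since $\ell_Hr^2/2\le\eta r/16$, this proves part~2.

\textbf{Part 3.} Let $F=H-\gamma V=f+\gamma G$. Fix $\w=(\x,\y)\in\W$, and put $a=\|\x-\x_t\|$ and $b=\|\y-\y_t\|$. Expanding $H(\cdot,\y)$ at $\x_t$ and using \eqref{eq:ymin}, we get
\[
H(\w)\ge H(\w_t)-\frac{\ell_H}2r^2+\ip{\nabla_\x H(\w_t)}{\x-\x_t}-\ell_Hab-\frac{\ell_H}2a^2 .
\]
By \eqref{eq:lin}, $V(\x)\le\widehat V(\x)\le\Lambda_t(\x)+\ell_ga^2/2$. Together these give
\[
F(\w)\ge Q_t(\x)-La^2-\ell_Hab-\frac{\ell_H}2r^2 .
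\]
The stopping rule, the accuracy of Step~2 and Proposition~\ref{pro:value}(b) give
\[
Q_t(\x)\ge\Phi(\x_t)-2Lr^2\ge F(\w_t)-\frac{\gamma\ell_g}2r^2-2Lr^2 .
\]
Since $a^2+ab\le\frac32(a^2+b^2)$, we conclude that
\begin{equation}\label{eq:minor}
F(\w)\ge F(\w_t)-\frac52Lr^2-\frac32L\|\w-\w_t\|^2\qquad\text{for all }\w\in\W .
\end{equation}

Let $\widehat\w=(\widehat\x,\widehat\y)$ minimize $F(\w)+4L\|\w-\w_t\|^2$ over $\W$. The minimum is at most $F(\w_t)$, so \eqref{eq:minor} yields $\|\widehat\w-\w_t\|\le r$. From $F(\widehat\w)\le F(\w_t)$ and \eqref{eq:feas},
\[
G(\widehat\w)\le G(\w_t)+\frac{L_fr}\gamma\le\frac{3\epsilon}4+\frac\epsilon{24}\le\epsilon .
\]
By optimality of $\widehat\w$ and Danskin's theorem, for each $\w\in\W$ there is $\bv\in\partial V(\widehat\x)$ with
\begin{equation}\label{eq:vi}
\ip{\nabla H(\widehat\w)-\gamma(\bv,\mathbf 0)+8L(\widehat\w-\w_t)}{\w-\widehat\w}\ge0 .
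\end{equation}
By the minimax theorem, a single $\bv$ works for all $\w$. So the residual in Definition~\ref{def:kkt}, with $\mu=\gamma$, is at most $8Lr=\eta$.

\textbf{Cluster points.} As $\eta\to0$, the numbers $\gamma$ and $L$ stay fixed and $\|\widehat\w-\w_t\|\to0$. The map $S$ has a compact graph, so by Carath\'eodory's theorem $\partial V$ does too. We can therefore pass to the limit along a subsequence in \eqref{eq:vi} and in $G(\widehat\w)\le\epsilon$.
\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}\label{app:lower}
\textbf{The instances.} Put
\[
h=2^{17}\epsilon\eta,\qquad\theta=2^{-8},\qquad T=\Big\lfloor\frac1{512\eta h}\Big\rfloor,\qquad B=\big\lceil128\ln\big(8T(K_1+K_2+1)\big)\big\rceil .
\]
Then $h\le2^{-7}$ and $T\ge1$, so $T\ge1/(1024\eta h)$. Let $\mathcal C$ be a maximal $6h$-separated subset of $\mathbb B$, and let $N=|\mathcal C|\ge(64h)^{-m}$. These choices give
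\begin{equation}\label{eq:budget}
K_1\le TN/64,\qquad K_2\le T/2,\qquad Th^2\ge128\epsilon .
\end{equation}
Let $n=TB$, which has the claimed order. Split $\x\in\R^n$ into blocks $\x_{[1]},\dots,\x_{[T]}\in\R^B$, and let $\X=\{\x:\|\x_{[j]}\|\le h\text{ for all }j\}$.

For $j\in[T]$, draw $\bxi_j$ uniformly from $\{\pm B^{-1/2}\}^B$ and $\bc_j$ uniformly from $\mathcal C$, all independently. Define
\begin{align*}
u_j&=\ip{\bxi_j}{\x_{[j]}}/h, & a_j&=\tfrac12-u_j-6\sum_{i<j}(1-u_i)^2,\\
\z_j&=(\y-\bc_j)/h-u_j\be, & b_j&=a_j-\|\z_j\|^2 .
\end{align*}
The instance is $f=-y_1$ and
\begin{equation}\label{eq:hard}
g(\x,\y)=32\epsilon\,\psi\big(y_1-\sigma(\x)\big)-\theta h^2\sum_{j=1}^T\psi(b_j),\qquad
\sigma(\x)=128\eta h\sum_{j=1}^T\psi\big(u_j-\tfrac18\big).
\end{equation}
We call the first term of $g$ the ramp and the other terms the wells. On $\W$ we have $|u_j|\le1$ and $0\le\sigma\le1/4$.

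Call an index $j$ \emph{active} at $\x$ if $a_j>0$. We use two facts repeatedly.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $j$ is active, then $u_j<1/2$. Also $6\sum_{i<j}(1-u_i)^2<3/2$, so $u_i>1/2$ for all $i<j$. Hence at most one index is active.
\item If $b_j>0$, then $j$ is active and $\|\z_j\|^2<3/2$. Hence $\|\y-\bc_j\|<3h$ and $y_1<0$, so the ramp vanishes near the point.
\end{enumerate}

\begin{lemma}\label{lem:reg}
Each instance \eqref{eq:hard} is normalized and satisfies \eqref{eq:cvx}. Moreover, $V=-\theta h^2\sum_j\psi(a_j)$ and $\partial V(\x)=\{\nabla V(\x)\}$.
\end{lemma}
\begin{proof}
The bounds on $f$, $R_f$ and $\Y_0$ are immediate.

For the ramp, let $s=y_1-\sigma(\x)\le1/2$. We have $\|\nabla s\|^2\le1+2^{16}\eta^2T\le2^{-9}/\epsilon$, and $\nabla s$ is Lipschitz with constant $256\eta/h=2^{-9}/\epsilon$. The gradient of the ramp is $64\epsilon\max\{s,0\}\nabla s$. It is therefore bounded by $\sqrt{2\epsilon}$ and Lipschitz with constant $64\cdot\frac32\cdot2^{-9}=3/16$.

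For the wells, use the variables $(u_1,\dots,u_T,\y/h)$. They are the image of $\w$ under a linear map of norm $1/h$. Write $b_j=\frac12-u_j-\rho_j$, where $\rho_j$ is a nonnegative quadratic whose Hessian has norm at most $12$. Thus $\|\nabla\rho_j\|^2\le24\rho_j$. Where $b_j>0$, both $\rho_j$ and $b_j$ are at most $3/2$, and so $\|\nabla b_j\|\le7$. At such points
\[
\|\nabla(\psi\circ b_j)\|\le21,\qquad\|\nabla^2(\psi\circ b_j)\|\le2\cdot49+3\cdot12=134 .
\]
By (F1), any segment in $\W$ splits into finitely many intervals, inside each of which at most one well is nonzero. The gradient is continuous along the segment. So, in the original variables, the gradient of the sum of the wells is bounded by $21\theta h$ and is $134\theta$-Lipschitz. Since $\sqrt{2\epsilon}+21\theta h<1$ and $3/16+134\theta<1$, the instance is normalized.

By (F1) and (F2), the set $\{\y\in\Y_0:g(\x,\y)\le c\}$ is a ball or is empty when $c<0$. When $c\ge0$, it is the intersection of $\Y_0$ with a half-space. This proves \eqref{eq:cvx}.

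If $j$ is active, the unique LL minimizer is given by $\z_j=\mathbf 0$. There $g=-\theta h^2\psi(a_j)$ and $\nabla_\x g=-\theta h^2\psi'(a_j)\nabla_\x a_j$. If no index is active, then $S(\x)=\{\y\in\Y_0:y_1\le\sigma(\x)\}$, and $g$ and $\nabla g$ vanish on this set. Both cases agree with the formulas for $V$ and $\partial V$.
\end{proof}

\begin{lemma}\label{lem:nokkt}
Every $(\epsilon,\eta)$-KKT point of \eqref{eq:hard} has $u_j>1/4$ for all $j\in[T]$.
\end{lemma}
\begin{proof}
Let $\w$ be such a point, with multiplier $\mu\ge0$. By Lemma~\ref{lem:reg},
\[
G=32\epsilon\,\psi(y_1-\sigma)+\theta h^2\sum_j\big(\psi(a_j)-\psi(b_j)\big).
\]
Let a dot denote the derivative at $\w$ along a feasible direction $\bd$. Definition~\ref{def:kkt} implies
\begin{equation}\label{eq:dir}
-\dot y_1+\mu\dot G\ge-\eta\|\bd\| .
\end{equation}
Let $\bd_j\in\R^n$ equal $\bxi_j-\x_{[j]}/h$ in block $j$ and zero elsewhere. This direction is feasible for $\X$. It gives $\dot u_j=(1-u_j)/h$, it leaves the other $u_i$ fixed, and $\|\bd_j\|^2\le2(1-u_j)$.

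\textbf{Step 1: The point is not in a well.} Suppose $b_j>0$, and take $\bd=(\bd_j,(1-u_j)\be)$. This direction is feasible by (F2). Along it, $\dot\z_j=\mathbf 0$ and $\dot b_j=\dot a_j<0$. By (F1), (F2) and $a_j\ge b_j$,
\[
\dot G=\theta h^2\big(\psi'(a_j)-\psi'(b_j)\big)\dot a_j\le0 .
\]
Since $1-u_j>1/2$, we have $\|\bd\|\le\sqrt5\,(1-u_j)$. Then \eqref{eq:dir} gives $1\le\sqrt5\,\eta$, which is false. Hence all $b_j\le0$, and the terms $\psi(b_j)$ have zero gradient at $\w$.

\textbf{Step 2: The multiplier is large.} If $y_1=1/2$, then $G\ge32\epsilon/16>\epsilon$. So $y_1<1/2$, and the direction $(\mathbf 0,\be)$ is feasible. By \eqref{eq:dir},
\begin{equation}\label{eq:P}
P:=32\epsilon\mu\,\psi'(y_1-\sigma)\ge1-\eta\ge\tfrac34 .
\end{equation}
As $\psi'(y_1-\sigma)\le1$, it follows that $\mu\ge1/(64\epsilon)$.

\textbf{Step 3: Every $a_j$ is small.} Put $Z=\mu\theta h\sum_i\psi'(a_i)$. If no index is active, then $Z=0$. If $j$ is active, then along any direction that keeps $\y$ fixed,
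\begin{equation}\label{eq:Gdot}
\mu\dot G=-P\dot\sigma+Zh\,\dot a_j .
\end{equation}
With no active index, the same formula holds without its last term.

For an active $j$, take $\bd=(\bd_j,\mathbf 0)$. Then $\dot\sigma\ge0$ and $h\dot a_j=-(1-u_j)$, so \eqref{eq:dir} gives $Z(1-u_j)\le\eta\sqrt{2(1-u_j)}$. Since $1-u_j>1/2$, we obtain $Z\le2\eta$, and this bound is trivial if no index is active. By Step~2, $\mu\theta h\ge8\eta$. Hence $\psi'(a_i)\le1/4$ for all $i$, that is,
\begin{equation}\label{eq:small}
a_i\le\tfrac18\qquad\text{for all }i\in[T].
\end{equation}

\textbf{Step 4: Conclusion.} Suppose the lemma fails, and let $l$ be the first index with $u_l\le1/4$. Put $E=\sum_{i<l}(1-u_i)$ and $\bd=(\sum_{i<l}\bd_i,\mathbf 0)$. Then $\|\bd\|\le\sqrt{2E}$, all $\dot u_i\ge0$, and $h\sum_i\dot u_i=E$.

For $i<l$ we have $\psi'(u_i-\frac18)\ge\frac14$, so $\dot\sigma\ge32\eta E$. If $j$ is active, (F1) gives
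\[
h\dot a_j\le12h\sum_{i<j}(1-u_i)\dot u_i\le6E .
\]
By \eqref{eq:P}, \eqref{eq:Gdot} and $Z\le2\eta$, we get $\mu\dot G\le-24\eta E+12\eta E$. Now \eqref{eq:dir} yields $12E\le\sqrt{2E}$, so $E\le1/72$. But then $a_l\ge\frac14-6E^2>\frac18$, which contradicts \eqref{eq:small}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Lemma~\ref{lem:reg} gives the stated properties of the instances. By conditioning on the seed, we may assume that the algorithm is deterministic. Since $f$ is the same in all instances, only the answers about $g$ matter.

For $0\le J\le T$, define $g^J$ by restricting both sums in \eqref{eq:hard} to $j\le J$. This function depends only on $(\bxi_j,\bc_j)_{j\le J}$, and $g^T=g$. Call $\x$ \emph{$J$-typical} if $u_j\le1/8$ for all $j>J$.

At a $J$-typical point, $b_j\le a_j\le\frac32-6(\frac78)^2<0$ for $j\ge J+2$. Both $\psi$ and $\psi'$ vanish on $(-\infty,0]$. With (F2), this gives the following fact.
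\begin{enumerate}[label=(F\arabic*),start=3,leftmargin=*]
\item Let $J<T$ and let $\x$ be $J$-typical. Then $g$ and $g^{J+1}$ have the same value and gradient at $(\x,\y)$ for every $\y\in\Y_0$. If $\|\y-\bc_{J+1}\|\ge3h$, then so do $g$ and $g^J$.
\end{enumerate}

\textbf{A simulated run.} First consider oracle calls. We may assume that exactly $K=\lfloor K_1\rfloor$ are made. The simulation keeps a counter $J$, which starts at $0$. On a query $(\x,\y)$, it increases $J$ by one if $J<T$ and $\|\y-\bc_{J+1}\|<3h$. It then answers according to $g^J$.

At any time, the \emph{history} consists of the counter values so far and the pairs $(\bxi_j,\bc_j)_{j\le J}$. It determines all earlier answers, and hence the next query or the output. Beyond fixing those pairs, a history only excludes some values of $\bc_{J+1}$, namely those within $3h$ of a query made since the last increase. Thus, given the history, each $\bxi_j$ with $j>J$ is still uniform. At the start, and just after an increase, $\bc_{J+1}$ is uniform as well.

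\textbf{The simulation is usually exact.} For fixed $\x\in\X$, Hoeffding's inequality gives $\Pr(u_j>1/8)\le e^{-B/128}$. Let $\mathcal E$ be the event that each simulated query, and the output, is typical for the counter value at the time it is chosen. Conditioning on the history and taking a union bound,
\[
\Pr(\mathcal E^c)\le T(K+1)e^{-B/128}\le\tfrac18 .
\]
On $\mathcal E$, (F3) and induction show that the simulated run equals the true run.

\textbf{The counter grows slowly.} Let stage $j$ consist of the queries chosen while the counter equals $j-1$. Condition on the history at the start of this stage. Until the stage ends, the answers come from the fixed function $g^{j-1}$, so the queries follow a fixed list. Each query is at distance less than $3h$ from at most one point of $\mathcal C$. Hence the stage ends within $s$ queries with probability at most $s/N$.

Call a stage \emph{short} if it is completed within $4K/T$ queries. The expected number of short stages is at most $4K/N$. At most $T/4$ stages contain more than $4K/T$ queries. So if the final counter exceeds $T/2$, at least $T/4$ stages are short. By Markov's inequality and \eqref{eq:budget}, this has probability at most $16K/(TN)\le1/4$.

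\textbf{The output is far from all KKT points.} With probability at least $5/8$, the event $\mathcal E$ occurs and the final counter is at most $T/2$. The true output then has $u_j\le1/8$ for at least $T/2$ indices. By Lemma~\ref{lem:nokkt}, in each of these blocks it differs from any $(\epsilon,\eta)$-KKT point by more than $h/8$. By \eqref{eq:budget}, the squared distance exceeds $Th^2/128\ge\epsilon$.

\textbf{Sweeps.} Let the simulation increase the counter at every sweep and then answer according to $g^J$. The vectors $\bxi_j$ with $j>J$ again stay uniform, so $\Pr(\mathcal E^c)\le1/8$. On $\mathcal E$ the simulation is exact, by the first statement of (F3). The final counter is at most $K_2\le T/2$, and the same conclusion follows.
\end{proof}

\end{document}
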